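# A second phase transition for random coloured digraphs defined by a Markov logic network

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Tousinejad and Koponen classified the Markov logic networks (MLNs) whose soft constraints are boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$ containing both variables. First-order probabilities converge unless the weights are *critical*, and the noncritical networks have only four almost sure theories between them.

**Objectives:** For networks of this class with fixed, unscaled, critical weights, we ask how much first-order sentences can find out about the weights and about the domain size $n$.

**Results:** An explicit inequality between the weights divides the critical networks into *opaque* and *transparent* ones.

1. Within the class, the almost sure theory of a transparent network determines its distribution on every domain. Two opaque networks have the same almost sure theory exactly when they agree on which colour class is small and on the edge probability inside it.
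2. All first-order probabilities transfer, with vanishing error, from $n$ to all sizes in $[n,(1+g(n))n]$ exactly when $g(n)\to0$ in the opaque case, and exactly when $g(n)(\ln n)^C\to0$ for every $C$ in the transparent case. For $\lambda>1$, the worst asymptotic error between the sizes $n$ and $\lambda n$ is an explicit number below 1 in the first case and equals 1 in the second.
3. In the transparent case, formulas with parameters define a linear order of the domain with asymptotic probability arbitrarily close to 1. In the opaque case this probability tends to 0 for every formula.

**Conclusion:** The region of nonconvergence contains a phase transition of its own. For the single soft constraint $\neg(P(x)\wedge P(y))$, over the signature $\{P,R\}$, it occurs at the weight $\ln2$.

## 1. Introduction

### 1.1. Markov logic networks

A *Markov logic network* is a finite set $\mathbb M$ of pairs $(\theta,w)$, where the *soft constraint* $\theta$ is a first-order formula and the *weight* $w$ is a nonnegative real. It defines a distribution $\mathbb P_n=\mathbb P_n^{\mathbb M}$ on the structures with domain $[n]=\{1,\dots,n\}$ by
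$$\mathbb P_n(\mathcal A)\ \propto\ \exp\Big(\sum_{(\theta,w)\in\mathbb M}w\,|\theta(\mathcal A)|\Big),$$
where $\theta(\mathcal A)$ is the set of tuples satisfying $\theta$ in $\mathcal A$.

Our signature consists of a unary symbol $P$ ("coloured") and a binary symbol $R$ (directed edges, with loops allowed). We call $\mathbb M$ *basic* if each soft constraint is a boolean combination of $P(x)$, $P(y)$ and $R(x,y)$ containing both variables. Tousinejad and Koponen [TK] determined the basic MLNs for which $\mathbb P_n(\varphi)$ converges for every first-order sentence $\varphi$. We call the remaining basic MLNs *critical*.

### 1.2. Knowledge transfer and the influence of the weights

Two concerns motivate [TK]. One is whether a probability computed at one domain size can be reused at another. The other is whether the weights still matter on large domains. For noncritical networks both are settled there. Probabilities transfer between all large sizes, and the weights affect the limits only by selecting one of finitely many cases.

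For critical networks, nonconvergence settles neither. A divergent sequence may vary slowly enough to be reused at nearby sizes, and one can still compare the sentences that hold almost surely under different weights. We therefore ask:

> *What can first-order sentences measure, about the weights and about the domain size, in a critical network?*

In a critical network one colour class has about $\ln n$ elements, up to a constant factor. The answer depends on how often the least likely way of being attached to this class occurs. If it occurs polynomially often, the large class is so homogeneous that a sentence sees only the small class. Otherwise the large class contains a definable set of logarithmic size. With its help, sentences can order the domain, estimate every parameter of the distribution, and detect relative changes of $n$ as small as any fixed negative power of $\ln n$.

### 1.3. Notation and terminology

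Formulas are first-order unless stated otherwise. "A.a.s." means with probability tending to 1 as $n\to\infty$. The *almost sure theory* of $\mathbb M$ is
$$\operatorname{Th}(\mathbb M)=\{\varphi:\mathbb P^{\mathbb M}_n(\varphi)\to1\}.$$
We write $d_{TV}$ for total variation distance. The random digraph $\mathcal D(k,p)$ has $k$ vertices, and each of its $k^2$ possible edges is present independently with probability $p$. Implied constants may depend on the network and on the formulas under discussion.

### 1.4. Related work

The closest work is [TK]. It proves nonconvergence by coding subsets of the small colour class with tuples of vertices, and we use the same coding. The loss of influence of weights on large domains is studied in [PBKKN, MBGS, Kop], and [TK2] proves a 0-1 law, with limits independent of the weights, for soft clique constraints. We know of no earlier result on transfer between nearby sizes, or on the dependence of the almost sure theory on the weights, for the critical networks of [TK].

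Transfer without convergence has been studied for random graphs with a built-in linear order. There convergence fails [CHS], but Shelah [She] proved that the probabilities at $n$ and $n+1$ differ by $o(1)$. Boppana and Spencer [BS] showed that the permissible increments of $n$ are exactly those that are $o(n/\ln^Cn)$ for every $C$. We find the same range for transparent networks, which have no built-in order, and a strictly larger range for opaque ones. Appendix B adapts the circuit method of [She, BS].

Several other tools are borrowed. Kaufmann and Shelah [KS] discovered that monadic second-order logic defines arithmetic in random structures, and Lemma 5.2 is a version of their result. Common neighbourhoods serve as small definable sets in [SS, MN]. Ordering a random graph by neighbourhoods in a small set goes back to [BES]. Our estimator of $n$ is modelled on probabilistic counting [FM].

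## 2. Critical networks and the main results

Every basic MLN defines the same distributions as one whose soft constraints are the eight complete conjunctions in $P(x)$, $P(y)$ and $R(x,y)$ [TK, Lemma 2.7]. The weight of such a conjunction is the total weight of the original constraints that it implies. We keep the notation of [TK]:

| colours | weight with $R(x,y)$ | weight with $\neg R(x,y)$ | normaliser | edge probability |
|---|---|---|---|---|
| $P(x),P(y)$ | $w_1$ | $w_2$ | $C_{12}=e^{w_1}+e^{w_2}$ | $p_{11}=e^{w_1}/C_{12}$ |
| $\neg P(x),\neg P(y)$ | $w_3$ | $w_4$ | $C_{34}=e^{w_3}+e^{w_4}$ | $p_{00}=e^{w_3}/C_{34}$ |
| $P(x),\neg P(y)$ | $w_5$ | $w_6$ | $C_{56}=e^{w_5}+e^{w_6}$ | $p_{10}=e^{w_5}/C_{56}$ |
| $\neg P(x),P(y)$ | $w_7$ | $w_8$ | $C_{78}=e^{w_7}+e^{w_8}$ | $p_{01}=e^{w_7}/C_{78}$ |

**Fact 2.1** ([TK, Theorems 3.4 and 3.5, Proposition 4.4, Appendix A]). *Let $\mathbb M$ be basic.*

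*(a) For $B\subseteq[n]$ with $|B|=m$, the probability that $P^{\mathcal A}=B$ is proportional to $C_{12}^{m^2}C_{34}^{(n-m)^2}(C_{56}C_{78})^{m(n-m)}$. Given $P^{\mathcal A}$, the edges are independent, with the probabilities in the table.*

*(b) $\mathbb M$ is critical if and only if $C_{12}\neq C_{34}$ and $C_{56}C_{78}=\max(C_{12},C_{34})^2$.*

*(c) Unless $\mathbb M$ is critical with $C_{12}<C_{34}$, there is $c>0$ such that a.a.s. either $P^{\mathcal A}=\emptyset$ or $|P^{\mathcal A}|\ge cn$.*

**Definition 2.2.** Let $\mathbb M$ be critical. Its *minority* is the coloured class if $C_{12}<C_{34}$, and the uncoloured class otherwise. Let $p_*$ be the edge probability inside the minority, and put
$$a=\Big|\ln\frac{C_{12}}{C_{34}}\Big|,\qquad \kappa=\ln\big(1+e^{|w_5-w_6|}\big)+\ln\big(1+e^{|w_7-w_8|}\big).$$
We call $\mathbb M$ *opaque* if $2a>\kappa$, and *transparent* if $2a\le\kappa$.

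The first theorem says what sentences can find out about the weights.

**Theorem 2.3 (Visibility of the weights).** *Let $\mathbb M$ be critical and let $\mathbb M'$ be any basic MLN.*

1. *Suppose that $\mathbb M$ is opaque. Then $\operatorname{Th}(\mathbb M)=\operatorname{Th}(\mathbb M')$ if and only if $\mathbb M'$ is opaque and has the same minority and the same $p_*$. We have $\mathbb P_n^{\mathbb M}(\varphi)-\mathbb P_n^{\mathbb M'}(\varphi)\to0$ for all sentences $\varphi$ if and only if, in addition, $\mathbb M'$ has the same $a$.*
2. *Suppose that $\mathbb M$ is transparent and that $\mathbb P_n^{\mathbb M}\ne\mathbb P_n^{\mathbb M'}$ for some $n$. Then for every $\varepsilon>0$ there is a sentence $\varphi$ with*
$$\liminf_{n\to\infty}\mathbb P_n^{\mathbb M}(\varphi)\ge1-\varepsilon\quad\text{and}\quad\lim_{n\to\infty}\mathbb P_n^{\mathbb M'}(\varphi)=0.$$
*In particular $\operatorname{Th}(\mathbb M)\ne\operatorname{Th}(\mathbb M')$. If $2a<\kappa$, we may take $\varepsilon=0$.*

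*Proof.* See Section 7.1. ∎

The next two theorems concern the domain size. For $\lambda>1$ define the *transfer error*
$$\Lambda(\lambda)=\sup_\varphi\ \limsup_{n\to\infty}\big|\mathbb P_{\lfloor\lambda n\rfloor}(\varphi)-\mathbb P_n(\varphi)\big|,$$
where $\varphi$ ranges over all sentences. It is 0 for noncritical basic networks. For $x\in\mathbb R$, let $\gamma_x$ be the distribution on $\mathbb Z$ with $\gamma_x(m)\propto e^{-a(m-x)^2}$.

**Theorem 2.4 (Transfer error).** *Let $\mathbb M$ be critical and $\lambda>1$.*

1. *If $\mathbb M$ is opaque, then*
$$\Lambda(\lambda)=\max_{0\le x\le1}d_{TV}\big(\gamma_x,\ \gamma_{x+(\ln\lambda)/(2a)}\big).$$
*Thus $0<\Lambda(\lambda)<1$, and $\Lambda(\lambda)\to0$ as $\lambda\to1$.*
2. *If $\mathbb M$ is transparent, then $\Lambda(\lambda)=1$.*

*Proof.* See Sections 7.2 and 7.3. ∎

Call $g:\mathbb N^+\to[0,\infty)$ a *transfer window* if, for every sentence $\varphi$,
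$$\max_{n\le n'\le(1+g(n))n}|\mathbb P_{n'}(\varphi)-\mathbb P_n(\varphi)|\to0 .$$

**Theorem 2.5 (Transfer windows).** *Let $\mathbb M$ be critical.*

1. *If $\mathbb M$ is opaque, then $g$ is a transfer window if and only if $g(n)\to0$.*
2. *If $\mathbb M$ is transparent, then $g$ is a transfer window if and only if $g(n)(\ln n)^C\to0$ for every $C$.*

*Proof.* See Sections 7.2 and 7.3. ∎

The last theorem describes the structural change behind these results, and it also distinguishes the boundary $2a=\kappa$. For a formula $\chi(x,y,\bar z)$, let $\mathrm{Ord}_\chi$ be the sentence saying that $\chi$ defines a strict linear order of the whole domain for some $\bar z$.

**Theorem 2.6 (Definable orders).** *Let $\mathbb M$ be critical.*

1. *If $2a>\kappa$, then $\mathbb P_n(\mathrm{Ord}_\chi)\to0$ for every $\chi$.*
2. *If $2a<\kappa$, then $\mathbb P_n(\mathrm{Ord}_\chi)\to1$ for some $\chi$.*
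3. *If $2a=\kappa$, then $\limsup_n\mathbb P_n(\mathrm{Ord}_\chi)<1$ for every $\chi$, but $\sup_\chi\liminf_n\mathbb P_n(\mathrm{Ord}_\chi)=1$.*

*Proof.* See Section 7.4. ∎

**Example 2.7.** Let the only soft constraint be $\neg(P(x)\wedge P(y))$, with weight $w>0$. Then $C_{12}=2$ and $C_{34}=C_{56}=C_{78}=2e^w$. So the network is critical, with $a=w$, $\kappa=\ln4$ and all edge probabilities equal to $1/2$. All weights $w>\ln2$ give the same almost sure theory, while each $w\le\ln2$ gives a theory that no other weight gives. For $w\le\ln 2$, enlarging the domain by one per cent can change the probability of a sentence by almost 1, at arbitrarily large sizes.

### 2.1. Outline of proofs

Section 3 finds the distribution of the size of the minority and locates the threshold. Section 4 shows that in an opaque network the truth of a sentence a.a.s. depends only on the digraph induced on the minority. Section 5 develops exact counting on definable sets of logarithmic size. Section 6 finds such a set in the majority of a transparent network and uses it to make measurements. The theorems are deduced in Section 7. The proofs that adapt known techniques are in the two appendices.

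## 3. The number of coloured vertices

From now on $\mathbb M$ is critical. Replacing $P$ by $\neg P$ preserves $a$, $\kappa$, $p_*$ and first-order definability, so **we assume that the minority is coloured**. Fix $\delta>0$ such that all four edge probabilities lie in $[\delta,1-\delta]$.

Put $\nu_n(m)=\mathbb P_n(|P^{\mathcal A}|=m)$. By Fact 2.1,
$$\nu_n(m)\ \propto\ \binom nm e^{-am^2},$$
and the five numbers $a,p_{11},p_{00},p_{10},p_{01}$ determine every $\mathbb P_n$. Define $t_n>0$ by $t_ne^{2at_n}=n$. Taking logarithms shows that
$$t_n\sim\frac{\ln n}{2a},\qquad\text{and}\qquad t_{n'}-t_n\to\frac{\ln\lambda}{2a}\ \text{ if }\ \frac{n'}n\to\lambda>0.\tag{1}$$

**Lemma 3.1.**

*(a) For large $n$ and all $m$, $\ \nu_n(m)\le\exp\big(-\frac a2(|m-t_n|-1)\big)$.*

*(b) $d_{TV}(\nu_n,\gamma_{t_n})\to0$.*

*(c) $d_{TV}(\nu_n,\nu_{n+1})=O(1/n)$.*

*Proof.* Write $t=t_n$. For $0\le m\le n$,
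$$\frac{\nu_n(m+1)}{\nu_n(m)}=\frac{n-m}{m+1}e^{-a(2m+1)}=\Big(1-\frac mn\Big)\cdot\frac t{m+1}\cdot e^{-a(2(m-t)+1)}.$$
This is at most $e^{-a}$ if $m\ge t$. It is at least $e^{a/2}$ if $m+1\le t$ and $n$ is large. This gives (a).

The last factor equals $\gamma_t(m+1)/\gamma_t(m)$, and the other two tend to 1 uniformly for bounded $|m-t|$. Both $\nu_n$ and $\gamma_t$ have uniformly small tails around $t$, so (b) follows.

Let $\mu$ be the mean of $\nu_{n+1}$. Since $\binom nm=\binom{n+1}m\frac{n+1-m}{n+1}$,
$$\nu_n(m)=\nu_{n+1}(m)\frac{n+1-m}{n+1-\mu}.$$
By (a), $\mu=t_{n+1}+O(1)$ and $\sum_m\nu_{n+1}(m)|m-\mu|=O(1)$. This gives (c). ∎

We write $B=P^{\mathcal A}$, $m=|B|$ and $U=[n]\setminus B$. To prove that an event holds a.a.s., it suffices by (a) to show, for each fixed $s$, that its conditional probability given $B$ tends to 1 uniformly for $|m-t_n|\le s$. We do so without further comment.

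**Definition 3.2.** The *profile* of $v\in U$ is the assignment of truth values to $R(b,v)$ and $R(v,b)$ for all $b\in B$. We say that $v$ is *rare on* $B'\subseteq B$ if, for each $b\in B'$, both $R(b,v)$ and $R(v,b)$ take their less likely truth value. When the two values are equally likely, we take "true".

The less likely values have probabilities $(1+e^{|w_5-w_6|})^{-1}$ and $(1+e^{|w_7-w_8|})^{-1}$. So $v$ is rare on $B'$ with probability $e^{-\kappa|B'|}$, and each of the $4^m$ profiles has probability at least $e^{-\kappa m}$. The threshold comes from the identity
$$ne^{-\kappa m}=t_n\,e^{(2a-\kappa)t_n}\,e^{\kappa(t_n-m)}.\tag{2}$$
For bounded $|m-t_n|$, this is at least a positive power of $n$ if $2a>\kappa$. It has order $\ln n$ if $2a=\kappa$, and it tends to 0 if $2a<\kappa$.

## 4. Opaque networks

Call a finite structure *$q$-rich* if it has the following extension property. Take any profile, any set $V$ of at most $q$ uncoloured vertices, and any truth values for $R(v,v)$ and for $R(u,v)$, $R(v,u)$ with $u\in V$. Then some uncoloured $v\notin V$ has this profile and these truth values.

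**Lemma 4.1.** *For every $q$ there is $L$ such that, given $B$, the probability of being $q$-rich tends to 1 uniformly over all $B$ with $ne^{-\kappa m}\ge L\ln n$. In particular, if $\mathbb M$ is opaque, then $\mathcal A$ is a.a.s. $q$-rich.*

*Proof.* Take $L=2(q+2)\delta^{-2q-1}$. Since $\kappa\ge\ln4$, we have $4^m\le e^{\kappa m}\le n$. Each instance of the extension property has at least $n/2$ independent candidates $v$. So the probability of failure is at most
$$n\,(n+1)^q\,2^{2q+1}\exp\Big(-\frac n2e^{-\kappa m}\delta^{2q+1}\Big)=O(1/n).$$
The last assertion follows from (2). ∎

**Lemma 4.2.** *Let $\mathcal A$ and $\mathcal A'$ be $q$-rich. Let $f$ be a partial isomorphism which maps $P^{\mathcal A}$ onto $P^{\mathcal A'}$ and is defined on at most $i\le q$ uncoloured vertices. Then $f$ preserves all formulas of quantifier rank at most $q-i$.*

*Proof.* Suppose that $i<q$. A vertex outside the domain of $f$ is uncoloured. Transport its profile, its loop and its edges to the uncoloured part of the domain along $f$. Richness of $\mathcal A'$ gives a vertex outside the range with these data, so $f$ can be extended. The same holds for $f^{-1}$. The lemma follows by induction on $q-i$. ∎

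**Proposition 4.3.** *For each sentence $\varphi$ there are numbers $G_\varphi(m,p)\in[0,1]$, depending only on $\varphi$, $m$ and $p$, such that every opaque network with coloured minority satisfies*
$$\mathbb P_n(\varphi)=\sum_m\nu_n(m)\,G_\varphi(m,p_{11})+o(1).$$

*Proof.* Let $q$ be the quantifier rank of $\varphi$. Let $G_\varphi(m,p)$ be the probability that $\mathcal D(m,p)$ is isomorphic to the coloured part of some $q$-rich model of $\varphi$. By Lemma 4.2 with $i=0$, the truth of $\varphi$ in a $q$-rich structure is determined by the isomorphism type of its coloured part. Now apply Lemma 4.1. ∎

**Lemma 4.4.** *Let $\chi(x,y,\bar z)$ have quantifier rank $r$, and let $\mathcal A$ be $(r+|\bar z|+2)$-rich. Then there is no $\bar c$ such that $\chi(x,y,\bar c)$ linearly orders the uncoloured vertices.*

*Proof.* By richness there are distinct uncoloured vertices $u,v$ outside $\bar c$ that have no edge to or from any vertex of $B$, any entry of $\bar c$, or either of $u,v$. The map that fixes $B$ and $\bar c$ and interchanges $u$ and $v$ is a partial isomorphism. By Lemma 4.2, $\chi(u,v,\bar c)$ and $\chi(v,u,\bar c)$ have the same truth value. ∎

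## 5. Counting on sets of logarithmic size

The three lemmas of this section are proved in Appendix A.

We code sets as in [TK, Appendix D]. Fix $h$, and let $\bar z$ consist of variables $u_1,\dots,u_h$ and $z_s$ for $s\in\{0,1\}^h$. Let $\mathrm{Mem}(y,\bar z)$ say that $R(y,z_s)$ holds, where $s$ lists the truth values of $R(y,u_1),\dots,R(y,u_h)$. A tuple $\bar c$ is a *code* of the subset $\{y\in K:\mathrm{Mem}(y,\bar c)\}$ of a set $K$. We call $K$ *$h$-coded* if all its subsets have codes. In that case
$$2^{|K|}\le n^{h+2^h}.\tag{3}$$
For definable $K$, being $h$-coded is a first-order property: the empty set has a code, and the sets with codes are closed under adding an element of $K$. On an $h$-coded definable set, quantifiers over subsets can be replaced by quantifiers over codes.

**Lemma 5.1.** *Given $\delta$ and $L$, the following holds for every sufficiently large $h$. Let $K,V\subseteq[n]$ be disjoint, with $|K|\le L\ln n$ and $|V|\ge n/2$. If the edges from $K$ to $V$ are independent with probabilities in $[\delta,1-\delta]$, then $K$ is $h$-coded with probability $1-o(1)$, uniformly in $K$ and $V$.*

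Let $\mathcal N_k=(\{0,\dots,k-1\},<,\mathrm{BIT})$, where $\mathrm{BIT}(x,i)$ says that the digit of $2^i$ in $x$ is 1.

**Lemma 5.2.** *Given $\delta$, there are monadic second-order formulas $\mathrm{Less}(x,y,\bar Z)$ and $\mathrm{Bit}(x,y,\bar Z)$ over $\{R\}$ with the following property. For $p\in[\delta,1-\delta]$, with probability tending to 1 as $k\to\infty$, there are sets $\bar Z$ for which these formulas define a copy of $\mathcal N_k$ on the vertices of $\mathcal D(k,p)$.*

Let $K$ be given by a fixed formula with parameters. A *counter on $K$* exists only if $K$ is $h$-coded, and is then a tuple of codes of sets $\bar Z$ for which $\mathrm{Less}$ and $\mathrm{Bit}$, evaluated in the digraph induced on $K$, define a copy of $\mathcal N_{|K|}$.

Being a counter is a first-order property. One says that $K$ is $h$-coded, that $\mathrm{Less}$ is a linear order, that all digits of its first element are 0, and that passing to the successor increments the string of digits. Given a counter, we identify $K$ with $\{0,\dots,|K|-1\}$ and regard subsets of $K$ as numbers in binary notation.

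**Lemma 5.3.** *For every formula $\theta(x_1,\dots,x_j,\bar y)$ there is a formula which, from $\bar y$ and a counter on a sufficiently large set $K$, defines the binary expansion of $|\{\bar x\in K^j:\theta(\bar x,\bar y)\}|$.*

Here $\theta$ is evaluated in the whole structure and may refer to the counter. Binary numbers can be compared and added using the order of $K$, and we can quantify over them. So formulas can also compare ratios of such counts with fixed rationals, and find their residues modulo a fixed integer.

**Corollary 5.4.** *If $h$ is large enough, then a.a.s. there is a counter on $B$. Hence, for every $Q\ge1$ and $X\subseteq\mathbb Z/Q\mathbb Z$, some sentence is a.a.s. equivalent to "$m\bmod Q\in X$".*

*Proof.* Apply Lemma 5.1 with $K=B$ and $V=U$, and then Lemmas 5.2 and 5.3. ∎

If two critical networks with coloured minority are given, taking $\delta$ small and $h$ large makes the same sentences work for both.

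## 6. Transparent networks

### 6.1. Rulers

**Definition 6.1.** A *ruler* consists of a code of a set $B'\subseteq B$ and a counter on
$$K=\{v\in U:v\text{ is rare on }B'\},$$
such that distinct uncoloured vertices have distinct sets of out-neighbours in $K$.

Being a ruler is a first-order property of a tuple of vertices. A ruler defines a linear order of $U$, by lexicographic comparison of the sets of out-neighbours in $K$. Its size $k=|K|$ satisfies $2^k\ge n-m$ and (3). So if $n$ is large and $m\le n/2$, then every ruler satisfies
$$\ln n\le k\le H\ln n,\qquad\text{where }H=2(h+2^h).\tag{4}$$

**Proposition 6.2.** *Let $\mathbb M$ be transparent and $\varepsilon>0$. If $h$ is large enough, then $\liminf_n\mathbb P_n(\text{there is a ruler})\ge1-\varepsilon$. If $2a<\kappa$, we may take $\varepsilon=0$.*

*Proof.* By (2) and Lemma 3.1(a), there is $L\ge8e^\kappa/\delta$ such that, for large $n$, the inequalities
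$$ne^{-\kappa m}\le L\ln n\quad\text{and}\quad m\le L\ln n$$
hold with probability at least $1-\varepsilon$. If $2a<\kappa$, we can choose $L$ so that they hold a.a.s. Condition on such a set $B$.

Let $i$ be least with $ne^{-\kappa i}\le L\ln n$. Then $1\le i\le m$ and $ne^{-\kappa i}>(8/\delta)\ln n$. Fix $B'\subseteq B$ of size $i$, and let $K$ be as in Definition 6.1. Its size is binomial with mean $(n-m)e^{-\kappa i}$. By Chebyshev's inequality, with probability $1-o(1)$,
$$(4/\delta)\ln n\le k\le2L\ln n .$$
By Lemma 5.1, $B'$ has a code with probability $1-o(1)$.

The set $K$ depends only on edges between $B$ and $U$. So, given $K$, the edges inside $U$ are still independent with probability $p_{00}$. Lemma 5.1 with $V=U\setminus K$ and Lemma 5.2 give a counter on $K$ with probability $1-o(1)$. Finally, two given uncoloured vertices have the same out-neighbours in $K$ with probability
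$$\big(p_{00}^2+(1-p_{00})^2\big)^k\le(1-\delta)^k\le n^{-4}.$$
A union bound over all pairs completes the proof. ∎

### 6.2. Measuring with a ruler

A sentence that quantifies over rulers may pick an atypical one. We therefore make measurements that are accurate for *all* ordered sets of the right size. This subsection applies to every critical network with coloured minority and to every constant $H$.

A *list* is a sequence $K=(x_0,\dots,x_{k-1})$ of distinct uncoloured vertices whose length satisfies (4). There are $e^{O(\ln^2n)}$ lists. Say that $v\in U\setminus K$ *spells* the binary word $u_0\dots u_{r-1}$, where $r\le k$, if for all $i<r$
$$R(x_i,v)\iff u_i=1\qquad\text{and}\qquad R(v,x_i)\iff u_i=0 .$$
For a fixed list this has probability $\rho^r$, where $\rho=p_{00}(1-p_{00})\le1/4$. A vertex spells at most one word of each length, and different vertices behave independently.

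Fix an integer $j\ge8$ and put $\ell=\lfloor\log_2k\rfloor$. A *tag* is a binary word of length $j\ell$. The number of tags is
$$T=2^{j\ell}\ge\big(\tfrac12\ln n\big)^j .$$
Let $S$ be the number of pairs $(\tau,r)$, with $\tau$ a tag and $1\le r\le k$, such that some vertex spells the first $r$ letters of $\tau000\dots$. Among the vertices that spell a tag $\tau$, let $v_\tau$ be the one whose set of out-neighbours in $K$ is lexicographically least. Ties are broken by the labels in $[n]$, and they do not occur for rulers.

If $K$ comes from a ruler, a tag is represented by a $j$-tuple of numbers below $2^\ell$. Spelling and the map $\tau\mapsto v_\tau$ are then definable. By Lemma 5.3, so are the binary expansions of $S$, of $T$, and of the counts in the next lemma.

**Lemma 6.3.** *Fix $\eta>0$. A.a.s. the following holds for every list and every $b\in B$. Every tag is spelled, and the proportions of tags with $R(b,v_\tau)$, with $R(v_\tau,b)$ and with $R(v_\tau,v_\tau)$ are within $\eta$ of $p_{10}$, $p_{01}$ and $p_{00}$, respectively.*

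*Proof.* Fix a list and $b$. Since $\rho^{j\ell}\ge(\ln n)^{-O(1)}$, some tag fails to be spelled with probability at most $Te^{-\sqrt n}$. Otherwise the $v_\tau$ are distinct and are determined by the edges between $K$ and $U\setminus K$. None of the tested edges is of that kind. Hence, by Hoeffding's inequality, each proportion deviates by more than $\eta$ with probability at most $2e^{-2\eta^2T}$. These bounds remain $o(1)$ after summation over all lists and all $b$. ∎

The domain size is measured through the function
$$\Phi(x)=\sum_{r\ge1}\big(1-(1-\rho^r)^x\big).$$

**Lemma 6.4.** *For $x\ge1$ we have $\rho e^{-2}\le x\Phi'(x)\le4$.*

*Proof.* We have $x\Phi'(x)=\sum_ry_re^{-y_r}$, where $y_r=-x\ln(1-\rho^r)\in[x\rho^r,2x\rho^r]$. The terms with $x\rho^r<1$ sum to at most $2/(1-\rho)$. Since $ye^{-y}\le1/y$, the others sum to at most $1/(1-\rho)$. As $\rho\le1/4$, this gives the upper bound. The least $r$ with $x\rho^r<1$ has $\rho\le y_r\le2$, which gives the lower bound. ∎

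**Proposition 6.5.** *A.a.s. every list satisfies*
$$|S/T-\Phi(n)|\le3\cdot2^{\ell-j\ell/4}.$$

*Proof.* Fix a list and put $N=n-m-k$. Let $Y_r$ be the number of tags $\tau$ for which $(\tau,r)$ is counted in $S$. We first show that a.a.s., for all lists and all $r\le k$,
$$\big|Y_r/T-\big(1-(1-\rho^r)^N\big)\big|\le T^{-1/4}.\tag{5}$$
For $r\le j\ell$, Lemma 6.3 gives $Y_r=T$, and $(1-\rho^r)^N\le e^{-\sqrt n}$.

For $r>j\ell$, the $T$ words in question are distinct. So $Y_r$ is the number of occupied bins among $T$ given bins when $N$ balls are thrown independently, each given bin having probability $\rho^r$. The occupancy indicators are negatively associated, so their sum obeys Hoeffding's bound [DR]. Thus (5) fails with probability at most $2e^{-2\sqrt T}$. Since $\sqrt T\ge(\ln n)^4/16$, we can sum over all lists and all $r$.

The terms of $\Phi(N)$ with $r>k$ sum to at most $n4^{-k}\le n^{-1/3}$. By Lemma 6.4, $\Phi(n)-\Phi(N)=O((\ln n)/n)$. Summing (5) over $r$ therefore gives
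$$|S/T-\Phi(n)|\le kT^{-1/4}+O(n^{-1/3}).$$
The claim follows because $k<2^{\ell+1}$ and $T=(\ln n)^{O(1)}$. ∎

## 7. Proofs of the main results

### 7.1. Visibility of the weights

We prove Theorem 2.3. Primes mark the parameters of $\mathbb M'$. We first separate $\mathbb M$ from $\mathbb M'$ in five situations. In (ii)–(v), both networks are critical with coloured minority.

**(i) $\mathbb M'$ is not critical with coloured minority.** The sentence "$B$ is nonempty and $h$-coded" holds a.a.s. under $\mathbb M$. By (3) and Fact 2.1(c), it fails a.a.s. under $\mathbb M'$.

**(ii) $p_{11}\ne p'_{11}$.** Choose an open interval $I$ with rational endpoints that contains $p_{11}$ and whose closure omits $p_{11}'$. Consider the sentence "there is a counter on $B$, and the proportion of vertices of $B$ that have a loop lies in $I$". By the law of large numbers it holds a.a.s. under $\mathbb M$ and fails a.a.s. under $\mathbb M'$.

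**(iii) $\mathbb M$ is transparent and $\mathbb M'$ is opaque.** Consider the sentence "there is a ruler", with rulers defined as for $\mathbb M$. Proposition 6.2 bounds its probability under $\mathbb M$ from below. By Lemmas 4.1 and 4.4, it fails a.a.s. under $\mathbb M'$.

**(iv) $\mathbb M$ is transparent and one of $p_{10},p_{01},p_{00}$ differs from its counterpart.** Choose $I$ for that parameter as in (ii). Consider the sentence "for some ruler and some $b\in B$, the corresponding proportion in Lemma 6.3 lies in $I$". That lemma applies to both networks. Under $\mathbb M$ the sentence is a.a.s. equivalent to the existence of a ruler, and under $\mathbb M'$ it fails a.a.s.

**(v) Both are transparent, the edge probabilities agree, and $a\ne a'$.** Then $\kappa=\kappa'$. Choose a rational $r$ strictly between $2a/\kappa$ and $2a'/\kappa$, so that $0<r<1$. Let $\psi$ say:

> There is a counter on $B$, and for every $B'\subseteq B$ with $|B'|\le r|B|$, some uncoloured vertex is rare on $B'$.

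Under $\mathbb M$ we have $e^{-\kappa rm}=n^{-\kappa r/(2a)+o(1)}$. If $\kappa r<2a$, the probability that some such $B'$ has no rare vertex is at most
$$2^m\exp\big(-n^{1-\kappa r/(2a)+o(1)}\big)\to0,$$
so $\psi$ holds a.a.s. If $\kappa r>2a$, the expected number of vertices that are rare on a fixed set of size $\lfloor rm\rfloor$ tends to 0, so $\psi$ fails a.a.s. The same applies to $\mathbb M'$. Thus $\psi$ or $\neg\psi$ holds a.a.s. under $\mathbb M$ and fails a.a.s. under $\mathbb M'$.

If $\mathbb M$ is transparent and none of (i)–(v) applies, then all five parameters agree, and so do the distributions. This proves part (2).

Now let $\mathbb M$ be opaque. If the theories agree, then (i), (ii), and (iii) with the roles reversed show that $\mathbb M'$ is opaque, with the same minority and the same $p_{11}$. For the converse we claim that
$$\varphi\in\operatorname{Th}(\mathbb M)\iff\lim_{m\to\infty}G_\varphi(m,p_{11})=1 .$$
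The implication from right to left follows from Proposition 4.3. For the other, (1) shows that every large $m$ equals $\lfloor t_n\rfloor$ for some $n$, and $\nu_n(\lfloor t_n\rfloor)$ is bounded away from 0 by Lemma 3.1(b). Proposition 4.3 then forces $G_\varphi(m,p_{11})\to1$. So the theory depends only on $p_{11}$.

It remains to compare the probabilities. If their differences tend to 0 for all sentences, then the theories agree. So assume that the theories agree. If $a=a'$, then $\nu_n=\nu_n'$, and the differences tend to 0 by Proposition 4.3.

Suppose that $a\neq a'$. By Lemma 3.1(a), choose $Q$ so that for large $n$, under each network, $m$ is within $Q/8$ of its centre ($t_n$ or $t_n'$) with probability at least $3/4$. By (1), $|t_n-t'_n|$ tends to infinity with increments tending to 0. Hence $t_n-t_n'\to Q/2$ modulo $Q$ along a subsequence. On a further subsequence, the set $X$ of residues of the integers within $Q/8$ of $t_n$ is constant. There, "$m\bmod Q\in X$" eventually has probability at least $3/4$ under $\mathbb M$ and at most $1/4$ under $\mathbb M'$. Corollary 5.4 completes the proof. ∎

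### 7.2. Transfer in opaque networks

We prove part (1) of Theorems 2.4 and 2.5. The map $x\mapsto\gamma_x$ is continuous in total variation, and $\gamma_{x+1}$ is the translate of $\gamma_x$ by 1. The map is injective, since $\gamma_x(1)/\gamma_x(0)=e^{a(2x-1)}$.

**Claim.** *Suppose that, along a sequence of pairs $(n,n')$ tending to infinity, $t_n\to x$ modulo 1 and $t_{n'}-t_n\to\xi$. Then along this sequence*
$$\sup_\varphi\limsup|\mathbb P_{n'}(\varphi)-\mathbb P_n(\varphi)|=d_{TV}(\gamma_x,\gamma_{x+\xi}).$$

The inequality $\le$ follows from Proposition 4.3 and Lemma 3.1(b). For the other, let $d_Q$ be the total variation distance between the reductions of $\gamma_x$ and $\gamma_{x+\xi}$ modulo $Q$. Then $d_Q\to d_{TV}(\gamma_x,\gamma_{x+\xi})$ as $Q\to\infty$. Given $Q$, pass to a subsequence on which $t_n\to x+i$ modulo $Q$ for some integer $i$. By Lemma 3.1(b), there is a set $X$ of residues such that the probabilities of "$m\bmod Q\in X$" at $n$ and $n'$ differ by $d_Q+o(1)$. Corollary 5.4 proves the claim.

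By (1), every $x$ is a limit point of $(t_n)$ modulo 1, and every sequence of sizes has a subsequence on which $t_n$ converges modulo 1. So the claim with $\xi=(\ln\lambda)/(2a)$ gives the formula for $\Lambda(\lambda)$. The value is positive by injectivity, is below 1 because every $\gamma_x$ has full support, and tends to 0 as $\lambda\to1$ by uniform continuity.

If $g(n)\to0$, every sequence of pairs with $n\le n'\le(1+g(n))n$ has $\xi=0$, so $g$ is a transfer window. If $g(n)\ge c>0$ infinitely often, take $n'=\lfloor(1+c)n\rfloor$ for these $n$. Then $\xi>0$, and the claim, applied to a subsequence, shows that $g$ is not a transfer window. ∎

### 7.3. Transfer in transparent networks

Fix $\varepsilon\in(0,1)$ and choose $h$ as in Proposition 6.2.

*Proof of Theorem 2.4(2).* Take $j=8$. By Proposition 6.5, a.a.s. $S/T=\Phi(n)+o(1)$ uniformly over all rulers. By Lemma 6.4 there is $c>0$ such that, for large $n$,
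$$c\le\Phi(\lfloor\lambda n\rfloor)-\Phi(n)\le4\ln\lambda .$$
Choose numbers $\eta<c$ and $Q>4\ln\lambda+\eta$ of the form $2^i$ with $i\in\mathbb Z$. Let $\varphi$ say that some ruler has $(S/T\bmod Q)<\eta$. This is a condition on finitely many binary digits of $S$ at definable positions, so it is first-order.

The sequence $\Phi(n)$ tends to infinity with increments tending to 0. Hence $\Phi(n)\to\eta/2$ modulo $Q$ along a subsequence. At these sizes $n$, the sentence $\varphi$ is a.a.s. equivalent to the existence of a ruler. At the sizes $\lfloor\lambda n\rfloor$, a.a.s. every ruler has $(S/T\bmod Q)\in(\eta,Q)$, so $\varphi$ fails. Thus $\Lambda(\lambda)\ge1-\varepsilon$, and $\varepsilon$ was arbitrary. ∎

For Theorem 2.5(2) we need an upper bound, which is proved in Appendix B.

**Proposition 7.1.** *For every critical network and every sentence $\varphi$ there is $C$ such that $|\mathbb P_{n+1}(\varphi)-\mathbb P_n(\varphi)|\le(\ln n)^C/n$ for all large $n$.*

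*Proof of Theorem 2.5(2).* If $g(n)(\ln n)^C\to0$ for every $C$, then summing this bound shows that $g$ is a transfer window.

Otherwise there is a positive integer $C$ with $g(n)\ge(\ln n)^{-C}$ for infinitely many $n$. Put $J=C+1$ and $j=4(J+2)$. Let $\varphi$ say that
$$\lfloor2^{J\ell}S/T\rfloor\ \text{ is odd for some ruler}.$$
This asks for the binary digit of $S$ at position $(j-J)\ell$, so it is first-order. By Proposition 6.5, a.a.s. every ruler in a structure of size $n'$ satisfies
$$\big|2^{J\ell}S/T-2^{J\ell}\Phi(n')\big|\le3\cdot2^{-\ell}.\tag{6}$$

Consider the sizes $n'\in I_n=[n,\ n+n(\ln n)^{-C}]$, and put $\ell_0=\lfloor\log_2\ln n\rfloor$. By (4) there is a constant $\Delta$ such that, at each of these sizes, a.a.s. all rulers have $\ell_0\le\ell\le\ell_0+\Delta$. Put $\eta=2^{-J(\ell_0+\Delta)-1}$.

By Lemma 6.4, $\Phi$ increases by $\Theta((\ln n)^{-C})$ across $I_n$, in steps of size $O(1/n)$. On the other hand, $2^{-J\ell_0}=\Theta((\ln n)^{-C-1})$. So for large $n$ there are $y\in2^{1-J\ell_0}\mathbb Z$ and integers $n_+,n_-\in I_n$ with
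$$\Phi(n_\pm)=y\pm\eta+O(1/n).$$
For every $\ell\in[\ell_0,\ell_0+\Delta]$, the number $2^{J\ell}y$ is an even integer, and
$$2^{-J\Delta-1}\le2^{J\ell}\eta\le\tfrac12 .$$
Also $2^{J\ell}/n\to0$. By (6), a.a.s. $\lfloor2^{J\ell}S/T\rfloor$ is even for all rulers at size $n_+$ and odd for all rulers at size $n_-$. Hence
$$\mathbb P_{n_+}(\varphi)\to0\qquad\text{and}\qquad\liminf_n\mathbb P_{n_-}(\varphi)\ge1-\varepsilon.$$
One of these two probabilities differs from $\mathbb P_n(\varphi)$ by at least $(1-\varepsilon)/2-o(1)$. So $g$ is not a transfer window. ∎

### 7.4. Definable orders

We prove Theorem 2.6. Part (1) follows from Lemmas 4.1 and 4.4.

A counter on $B$ orders $B$, and a ruler orders $U$. Putting $B$ before $U$ orders the whole domain. So Corollary 5.4 and Proposition 6.2 give part (2) and the second half of part (3).

Finally, let $2a=\kappa$ and fix $\chi$. Take $q$ as required by Lemma 4.4, and then $L$ from Lemma 4.1. By (1) and (2), if the integer $s$ is large enough, then $m=\lfloor t_n\rfloor-s$ implies $ne^{-\kappa m}\ge L\ln n$ for large $n$. By Lemma 3.1(b), this value of $m$ has probability bounded away from 0. Given this value, $\mathrm{Ord}_\chi$ fails with probability tending to 1. ∎

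## 8. Conclusions

Together with [TK], these results place every basic MLN with fixed weights in one of three regimes.

| | the almost sure theory records | transfer windows | $\Lambda(\lambda)$ |
|---|---|---|---|
| noncritical | one of four alternatives | all $g$ | $0$ |
| opaque | the minority and $p_*$ | $g(n)\to0$ | strictly between 0 and 1 |
| transparent | all the distributions $\mathbb P_n$ | $g(n)(\ln n)^C\to0$ for all $C$ | $1$ |

In this class, the two concerns of Section 1.2 pull in opposite directions: the more the almost sure theory retains of the weights, the shorter the range of sizes over which probabilities transfer.

Our sentences depend on the network and on the desired accuracy, and we have not determined the least quantifier rank that they need. We have also not treated weights that vary with $n$, or soft constraints outside the basic class.

## Appendix A. Proofs of the counting lemmas

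*Proof of Lemma 5.1.* Put $\beta=1/(2\ln(1/\delta))$, and let $h$ satisfy $(1-\delta)^hL\le\beta/2$. Fix distinct $u_1,\dots,u_h\in V$. The edges to these vertices divide $K$ into $2^h$ cells. The size of a cell is a sum of independent indicators, with mean and variance at most $(\beta/2)\ln n$. By Chebyshev's inequality, all cells have size at most $\beta\ln n$ with probability $1-O(1/\ln n)$.

Condition on such cells, and fix a subset $X$ of a cell. Each remaining $z\in V$ has $X$ as its set of in-neighbours in that cell with probability at least $\delta^{\beta\ln n}=n^{-1/2}$, independently. So the probability that some subset of some cell has no such $z$ is at most
$$2^h\,2^{\beta\ln n}\exp\big(-(n/2-h)n^{-1/2}\big)\to0.$$
A code of an arbitrary subset of $K$ is obtained by choosing a suitable $z_s$ for each cell. ∎

*Proof of Lemma 5.2.* Call a set *small* if it has at most $(4/\delta)\ln k$ elements.

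*Step 1: relations between small sets.* Put $b=\lfloor\ln k/(4\ln(1/\delta))\rfloor$. Let $X,Y$ have size at most $b$, and let $x\in X$ and $y\in Y$. Say that $z$ *represents* $(x,y)$ if $x$ is its only in-neighbour in $X$ and $y$ is its only out-neighbour in $Y$.

The vertices $z\notin X\cup Y$ represent $(x,y)$ independently, each with probability at least $\delta^{2b}\ge k^{-1/2}$. There are $e^{O(\ln^2k)}$ choices of $(X,Y,x,y)$. So with probability $1-o(1)$ every choice has a representative. Every subset of $X\times Y$ is then the set of pairs represented by some set of vertices.

A small set is a union of boundedly many sets of size at most $b$. Hence one fixed formula, with a fixed number of set parameters, defines every relation between two small sets. By asking for a bijection, we can also express $|X|=|Y|$ whenever $X$ is small.

*Step 2: the order.* Fix a set $A$ of $\lceil(3/\delta)\ln k\rceil$ vertices. Two given vertices have the same out-neighbours in $A$ with probability at most $(1-\delta)^{|A|}\le k^{-3}$. So with probability $1-o(1)$ all these neighbourhoods are distinct. Define a linear order of $A$ by Step 1, and let $\mathrm{Less}$ compare the neighbourhoods lexicographically. Identify the vertices with $0,\dots,k-1$ accordingly.

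*Step 3: the digits.* Put $l=\lceil\log_2k\rceil$. Cut the order into consecutive blocks with lengths between $l$ and $2l$. These blocks are small. We use the following parameters:

- the set of first elements of the blocks;
- the set $W$ of all $y+i$ such that $y$ is first in its block and $\mathrm{BIT}(y,i)$ holds;
- parameters from Step 1 that define $\mathrm{BIT}$ on $\{0,\dots,2l-1\}$.

Let $x$ lie in the block that starts at $y$. Its offset $x-y$ is definable, as the unique $o$ with $|[y,x)|=|[0,o)|$. The binary digits of the offset are given by the third group of parameters. The digits of $y$ are given by the offsets of the elements of $W$ in the block.

The digits of $x=y+(x-y)$ are now definable by binary addition. A carry enters position $i$ exactly when both summands have the digit 1 at some position $i'<i$, and at least one has the digit 1 at each position strictly between $i'$ and $i$. ∎

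*Proof of Lemma 5.3.* We use the standard method of guessing tables of partial sums. The graphs of addition and multiplication are first-order definable in $\mathcal N_k$, uniformly in $k$ [Imm, Theorem 1.17]. Put $k=|K|$ and $b=\lfloor\sqrt k\rfloor$. A subset of $K$ can store $b$ numbers below $2^b$, with digit $i$ of number $x$ at position $xb+i$.

Suppose that the binary expansions of nonnegative integers $f(0),\dots,f(b-1)$ are uniformly definable, possibly from further variables, and that their sum is below $2^b$. Then the sum is definable as well. We quantify over a table of the partial sums $f(0)+\dots+f(x)$, check its first entry and each addition, and read its last entry.

For large $k$ we have $k\le b^3$ and $k^j<2^b$. Write each coordinate of $\bar x\in K^j$ with three digits in base $b$. The required count is obtained from the indicator of $\theta$ by $3j$ successive summations of the above kind, where triples of digits that represent no element of $K$ contribute 0. ∎

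## Appendix B. Proof of Proposition 7.1

As in [She, BS], we regard a sentence as a bounded-depth circuit whose inputs select an induced substructure. For a boolean function $f$, call a coordinate *sensitive at $x$* if flipping it changes $f(x)$, and let $\operatorname{sens}(x)$ be the number of such coordinates. The *degree* of $f$ is its degree as a real multilinear polynomial. We use two known results.

- [LMN, Lemma 2], a consequence of Håstad's switching lemma. Let $f$ be computed by an AND/OR circuit of depth $d$ and size $M$, with literals as inputs. Independently leave each variable free with probability $\pi=10^{-d}s^{1-d}$, and otherwise give it a uniformly random value. Then the restricted function has degree greater than $s$ with probability at most $M2^{-s}$.
- [NS]. A boolean function of degree at most $s$ has at most $2s^2$ sensitive coordinates at each input.

Let $\mathbb P_{n,m}(\varphi)$ be the probability of $\varphi$ given $|P^{\mathcal A}|=m$. Fix $m\le n/2$ and put $u=n-m$. Generate a structure $\mathcal C$ with $m$ coloured and $2u$ uncoloured vertices, and with independent edges as in Fact 2.1(a). For $x\in\{0,1\}^{2u}$, let $f(x)$ be the truth value of $\varphi$ in the substructure consisting of the coloured vertices and the uncoloured vertices $v$ with $x_v=1$. If $x$ is uniform among the strings with $u$ ones, the expectation of $f(x)$ over $x$ and $\mathcal C$ is $\mathbb P_{n,m}(\varphi)$. With $u+1$ ones it is $\mathbb P_{n+1,m}(\varphi)$.

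Fix $\mathcal C$ and put $\varphi$ in prenex form. Replace $\exists v\,\psi$ by $\bigvee_v(x_v\wedge\psi)$ and $\forall v\,\psi$ by $\bigwedge_v(\neg x_v\vee\psi)$, where $x_v=1$ for coloured $v$. This gives a circuit for $f$ of depth at most $d$ and size at most $n^d$, where $d$ depends only on $\varphi$. Put $s=\lceil(d+4)\log_2n\rceil$.

Choose $x$ uniformly from the whole cube. Independently, mark each coordinate with probability $\pi$, and restrict $f$ by fixing the unmarked coordinates as in $x$. By the two quoted results, with probability at least $1-n^{-4}$ at most $2s^2$ marked coordinates are sensitive at $x$. If $\operatorname{sens}(x)\ge8s^2/\pi$, then by Chebyshev's inequality more than $2s^2$ sensitive coordinates are marked with probability at least $1/2$. Hence
$$\Pr\big(\operatorname{sens}(x)\ge8s^2/\pi\big)\le2n^{-4}.$$

The strings with $u$ ones form at least a fraction $1/(2u+1)$ of the cube. So the mean of $\operatorname{sens}(x)$ over these strings is at most
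$$8s^2/\pi+2u(2u+1)\cdot2n^{-4}=O\big((\ln n)^{d+1}\big).$$
Take a uniform string with $u$ ones and flip one of its $u\ge n/2$ zeros at random. The result is uniform among the strings with $u+1$ ones, and $f$ changes with probability $O((\ln n)^{d+1}/n)$. Averaging over $\mathcal C$ gives
$$|\mathbb P_{n+1,m}(\varphi)-\mathbb P_{n,m}(\varphi)|=O\big((\ln n)^{d+1}/n\big),$$
uniformly for $m\le n/2$. Therefore
$$|\mathbb P_{n+1}(\varphi)-\mathbb P_n(\varphi)|\le d_{TV}(\nu_n,\nu_{n+1})+\sum_{m>n/2}\nu_n(m)+O\big((\ln n)^{d+1}/n\big).$$
By Lemma 3.1 the first two terms are $O(1/n)$. So the proposition holds with $C=d+2$. ∎
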